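# How Many Strategic Senders Is an Honest Sender Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

A *receiver* commits to a mechanism without payments in order to learn from *senders* who hold conditionally independent signals. We ask how many strategic senders she needs to do as well, in every game, as with $n$ honest ones. For signaling schemes with full support, the answer is $\rho n+O(\log n)$, where $\rho$ is the largest ratio between the max-divergence and the Kullback–Leibler divergence of two signal distributions. For *regular* schemes, which include all schemes with two states, the error term is $O(1)$. For these schemes we also find the exact cost, at order $\sqrt n$, of resisting coalitions, which is governed by the largest root of a Hermite polynomial. More generally, we determine up to a tight square-root term how many strategic senders are needed to produce any given statistical experiment. Finally, we prove a Bulow–Klemperer theorem: a *constant* number of additional senders suffices for all games whose payoff margins are not exponentially small. Our mechanisms are exactly incentive compatible and do not depend on the senders' utilities.

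## 1 Introduction

A decision maker often depends on advisers who have a stake in her decision. Cacciamani, Castiglioni and Gatti (2023) model this as an *information acquisition* problem. Symmetric senders observe noisy signals about a state of nature, and a receiver commits to a randomized map from their reports to an action. For a given number of senders, those authors show how to compute and learn the best *incentive compatible* (IC) mechanism.

That mechanism is generally worse than what the receiver could do if the senders were honest. She may, however, be able to recruit more of them. This suggests the following question:

> *How many strategic senders does it take to replace $n$ honest ones?*

One might expect a negligible overhead, since each member of a large panel has little influence. This is true for games without near-ties and false in general. Incentives limit how strong a piece of evidence can be. Honest senders occasionally deliver evidence far stronger than average, for instance when they all agree. A mechanism for strategic senders may be unable to exceed the *average* log-likelihood ratio of their signals.

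### 1.1 Original Contribution

First, we study which experiments $m$ strategic senders can produce whatever their utility (Section 3). Such an experiment must be a garbling of $m$ signals, and its log-likelihood ratios must be at most $m$ times the corresponding Kullback–Leibler divergences. These two conditions become sufficient once $O(\sqrt m)$ senders are added, and this order is tight.

Second, we answer the question above (Section 4). For example, take binary signals that match a binary state with probability $0.6$. Then $n$ honest senders are worth $5n+O(1)$ strategic ones. If any three senders may collude, the number is $5n+(1+o(1))\sqrt{120n}$.

Third, we show that $n+O(1)$ strategic senders suffice for all games with margin at least $e^{-\kappa n}$ (Section 5). Both constants depend only on the signaling scheme. Some margin condition is needed: one fixed game with a tie already requires more than $1.29n$ senders.

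### 1.2 Related Works

Wolinsky (2002) studies elicitation from commonly biased experts. The closest positive result is due to Gerardi, McLean and Postlewaite (2009). They show that the distortion needed for truthfulness vanishes as the panel grows, and their mechanisms resist small groups. A vanishing distortion does not settle our question, because the honest benchmark itself converges exponentially fast.

Kattwinkel and Winter (2024) find the optimal mechanism for binary states, signals and actions, and show that it may reject after too many favorable reports. Best et al. (2025) find the same feature with unconditionally independent signals. Our bound on likelihood ratios is a quantitative relative of this phenomenon. Arieli, Geffner and Tennenholtz (2023) characterize coalition-resilient aggregation, mainly for senders who share their information. To our knowledge, the number of strategic senders needed to match $n$ honest ones has not been determined before.

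Measuring a constraint in additional participants goes back to Bulow and Klemperer (1996). The comparison of experiments is due to Blackwell (1953). Moscarini and Smith (2002) and Mu et al. (2021) develop its large-sample theory without incentives.

Our *neutral filters* are a state-by-state version of correlation immunity (Siegenthaler, 1984) and of perfect sample privacy (Rassouli, Rosas and Gündüz, 2020). The use of roots of orthogonal polynomials to locate distributions with limited independence is classical; see Tietäväinen (1990).

## 2 Preliminaries

**Game model.** There are finite sets $\Theta$ of states, with $|\Theta|\ge2$, and $S$ of signals. In state $\theta$, each of $m$ senders independently observes a signal with law $\psi_\theta\in\Delta(S)$. A *game* $G$ consists of a prior $p$, a finite action set $\mathcal A$, and utilities $u_R,u_S:\mathcal A\times\Theta\to[0,1]$ for the receiver and for each sender. A *mechanism* is a map $S^m\to\Delta(\mathcal A)$.

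**Assumption 1.** The distributions $\psi_\theta$ are known to the receiver, pairwise distinct, and of full support.

We write $\psi_{\min}$ for their smallest entry.

**Incentive compatibility.** A mechanism is *$r$-IC* if no set $I$ of at most $r$ senders gains by reporting $\varphi(s_I)$, for some $\varphi:S^I\to S^I$, while the others are truthful. The case $r=1$ is the ex-interim notion of Cacciamani et al. Our lower bounds use only constant maps $\varphi$, so they also hold for their ex-ante notion.

Let $\mathrm{OPT}^r_m(G)$ be the receiver's best utility over $r$-IC mechanisms with $m$ senders. Let $\mathrm{HON}_n(G)$ be her best utility when she sees $n$ signals directly. Our main object is
$$M_r(n):=\min\{m:\ \mathrm{OPT}^r_m(G)\ge \mathrm{HON}_n(G)\text{ for every game }G\}.$$
Throughout, $\psi$ and $r$ are fixed, and hidden constants may depend on them.

**Divergences.** For $\theta\ne\omega$, let $\lambda_{\theta\omega}(s):=\log(\psi_\theta(s)/\psi_\omega(s))$. Let $D(\theta,\omega)$ and $\sigma(\theta,\omega)$ be its mean and standard deviation under $\psi_\theta$, and let $D_\infty(\theta,\omega)$ be its maximum. Since $\lambda_{\theta\omega}$ is not constant,
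$$\rho:=\max_{\theta\ne\omega}\frac{D_\infty(\theta,\omega)}{D(\theta,\omega)}>1 .$$
We write $|\cdot|$ for the Euclidean norm and set $\Lambda:=\max_{\theta\neq\omega}|\lambda_{\theta\omega}|$.

**Classes.** The *class* of a signal profile is its vector $c$ of signal counts. Let $\mathcal C_m$ be the set of classes of $m$ signals. Let $P^m_\theta$ be their law in state $\theta$, with expectation $\mathbb E_\theta$. The log-likelihood ratio of a class is $L_{\theta\omega}(c):=\langle c,\lambda_{\theta\omega}\rangle$.

We use the following standard facts (Cover and Thomas, 2006). First, $|\mathcal C_m|\le(m+1)^{|S|}$. Second, with $\tau=c/m$,
$$\frac{e^{-m\mathrm{KL}(\tau\|\psi_\theta)}}{(m+1)^{|S|}}\le P^m_\theta(c)\le e^{-m\mathrm{KL}(\tau\|\psi_\theta)},\qquad \frac{|\tau-\psi_\theta|^2}{2}\le \mathrm{KL}(\tau\|\psi_\theta)\le\frac{|\tau-\psi_\theta|^2}{\psi_{\min}}.\tag{1}$$
Third, with $\mathrm{Ch}(\theta,\omega):=\min_\tau\max\{\mathrm{KL}(\tau\|\psi_\theta),\mathrm{KL}(\tau\|\psi_\omega)\}$, Chernoff's theorem gives
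$$\sum_c\min\{P^m_\theta(c),P^m_\omega(c)\}=e^{-m(\mathrm{Ch}(\theta,\omega)+o(1))}.\tag{2}$$
Moving $\tau$ slightly from $\psi_\theta$ toward $\psi_\omega$ shows that $\mathrm{Ch}(\theta,\omega)<D(\theta,\omega)$.

## 3 Acquiring a Given Experiment

An *experiment* is a family $Q=(Q_\theta)_{\theta\in\Theta}$ of distributions on a finite set $Y$. It is *$r$-implementable with $m$ senders* if the following holds for $\mathcal A=Y$ and the uniform prior: for every $u_S$, some $r$-IC mechanism has action law $Q_\theta$ in each state $\theta$. The mechanism may depend on $u_S$. Proofs for this and the following sections are in the appendices.

### 3.1 Neutral Filters

**Definition 3.1.** A *filter* is a map $S^m\to\Delta(Y)$. It is *$r$-neutral* if, in every state, its output is independent of $s_I$ for every set $I$ of at most $r$ senders.

Neutrality removes all incentives to lie, and suitable sender utilities force it.

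**Lemma 3.2.** (i) An $r$-neutral filter followed by any map $Y\to\Delta(\mathcal A)$ is $r$-IC in every game.

(ii) Suppose that $p(\theta)>0$ and $u_S(a,\omega)=\mathbb 1[a=a^*,\omega=\theta]$. Under any $r$-IC mechanism, in state $\theta$, the event $\{a=a^*\}$ is independent of $s_I$ whenever $|I|\le r$.

In part (i) the senders are indifferent among reports, so the conclusion also holds when their utilities differ.

Let $\zeta_r$ be the largest root of the probabilists' Hermite polynomial $\mathrm{He}_{\lceil r/2\rceil}$. Thus $\zeta_1=\zeta_2=0$, $\zeta_3=\zeta_4=1$ and $\zeta_5=\zeta_6=\sqrt3$.

**Lemma 3.3.** Let $E$ be an event of positive probability determined by the output of a filter with $m$ senders. Suppose that, in state $\theta$, it is independent of $s_I$ whenever $|I|\le r$. Then for each $\omega\neq\theta$,
$$\log\frac{\Pr_\theta(E)}{\Pr_\omega(E)}\le mD(\theta,\omega).$$
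The left side is also at most $mD(\theta,\omega)-(\zeta_r-o(1))\,\sigma(\theta,\omega)\sqrt m$, uniformly over filters and events.

### 3.2 Characterization

Let $N(Q)$ be the least $n\ge1$ satisfying both of the following conditions, or $\infty$ if there is none.

- (a) $Q$ is a garbling of $n$ signals, that is, some filter with $n$ senders induces it.
- (b) $Q_\theta(y)\le e^{nD(\theta,\omega)}Q_\omega(y)$ for all $y$ and all $\theta\ne\omega$.

**Theorem 3.4.** If $Q$ is $r$-implementable with $m$ senders, then $m\ge N(Q)$. Conversely, if $N(Q)<\infty$, then $Q$ is induced by an $r$-neutral filter with $N(Q)+O(\sqrt{N(Q)})$ senders. The hidden constant does not depend on $Q$ or $Y$.

The construction treats typical and atypical reports separately. Atypical reports are compressed to $N(Q)$ signals and then garbled, in a way that uses only a small fraction of each probability $Q_\theta(y)$. On reports typical of a state $\theta$, the filter draws from a polynomial perturbation of $Q_\theta$, chosen to make it exactly neutral. Condition (b) keeps the perturbations for different states from interfering with each other.

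### 3.3 Lower Bound

The square-root term cannot be removed.

**Proposition 3.5.** Let $|\Theta|=2$. For every large $n$, there is an experiment with $N(Q)=n$ whose $1$-implementation requires $n+\Omega(\sqrt n)$ senders.

## 4 Replacing Honest Senders in Every Game

### 4.1 The Exchange Rate

Call an ordered pair of states *critical* if it attains $\rho$. Call $\psi$ *regular* if all critical pairs consist of the same two states. This holds when $|\Theta|=2$, and whenever the critical pair is unique. Let $V$ be the maximum of $\sigma(\theta,\omega)/D(\theta,\omega)$ over critical pairs.

**Theorem 4.1.** For every scheme satisfying Assumption 1,
$$\rho n\le M_1(n)\le\rho n+O(\log n).$$
For every $r$ we have $0\le M_r(n)-\rho n=O(\sqrt n)$, and this order is tight for $r\ge3$. If $\psi$ is regular, then
$$M_1(n)=\rho n+O(1),\qquad M_r(n)=\rho n+(\zeta_rV+o(1))\sqrt{\rho n}.$$
Each upper bound is attained by a neutral filter whose output has law exactly $P^n_\theta$ in every state $\theta$.

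For binary symmetric signals with accuracy $q>1/2$, we get $\rho=1/(2q-1)$ and $V=2\sqrt{q(1-q)}/(2q-1)$. Thus the exchange rate grows without bound as the signals become weak.

The filter depends only on $\psi$, $n$ and $r$. For rational $\psi$ it can be found in time polynomial in $n$, since it solves a linear feasibility problem with $|\mathcal C_m||\mathcal C_n|$ variables. Any procedure designed for $n$ honest senders can be run on its output. In particular, any online learning algorithm then uses an exactly IC mechanism in every round. This does not contradict the online lower bounds of Cacciamani et al., since we add senders and assume that $\psi$ is known.

### 4.2 Lower Bound for Fixed Sender Preferences

The lower bound in Theorem 4.1 uses senders who care about only one state. The rate $\rho$ does not rely on this choice. It persists even when the senders agree with the receiver about the right action in each state.

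**Proposition 4.2.** Let $(\theta,\omega)$ be critical, let $p$ be uniform on $\{\theta,\omega\}$, and let $\mathcal A=\{0,1\}$. Fix any $u_S$ with $u_S(1,\theta)\ne u_S(0,\theta)$. For every large $m$ and every $n$ with $\rho n>m+1/D(\theta,\omega)$, there is a receiver who prefers $1$ in $\theta$ and $0$ in $\omega$, and for whom $\mathrm{OPT}^1_m<\mathrm{HON}_n$.

## 5 Replacing Honest Senders in Games with a Margin

### 5.1 A Constant Number of Additional Senders

The receivers in the lower bounds of Section 4 act only on overwhelming evidence, and their gain from acting is exponentially small. Excluding near-ties changes the answer.

The *margin* of a game is the minimum over $\theta$ of $p(\theta)$ times the gap between the receiver's best and second-best actions in state $\theta$.

**Theorem 5.1.** There are constants $k$ and $\kappa>0$, depending only on $\psi$, such that
$$\mathrm{OPT}^1_{n+k}(G)\ge\mathrm{HON}_n(G)$$
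for every $n$ and every game $G$ with margin at least $e^{-\kappa n}$. For each $n$, a single $1$-neutral filter serves all these games.

In particular, the same $k$ works for every fixed game with positive margin, once $n$ is large.

### 5.2 Lower Bound

With a tie, a linear overhead can be necessary even in a game that does not depend on $n$. It is enough that the senders care about a state in which the receiver is indifferent.

**Proposition 5.2.** There are a scheme with three states and two signals, and a game $G$ with two actions, such that $\mathrm{OPT}^1_m(G)<\mathrm{HON}_n(G)$ for all large $n$ and all $m\le1.29n$.

## A Proofs Omitted from Section 3

### A.1 Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Signals are independent given the state and have full support. Hence the output law when $I$ reports $z$ equals the truthful output law conditioned on $s_I=z$.

Under neutrality this law does not depend on $z$, which proves (i).

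For (ii), the constant deviation to $z$ gives $\Pr_\theta(a=a^*\mid s_I=z)\le\Pr_\theta(a=a^*)$. The right side is an average of the left sides with positive weights. So equality holds for every $z$. ∎

*Proof of Lemma 3.3.* We drop the indices $\theta,\omega$ from $L$, $D$ and $\sigma$. A change of measure gives
$$\Pr\nolimits_\omega(E)/\Pr\nolimits_\theta(E)=\mathbb E_\theta[e^{-L}\mid E].\tag{3}$$
For $i\le r$, the power $L^i$ is a sum of functions of at most $r$ signals. So conditioning on $E$ preserves the first $r$ moments of $L$. Jensen's inequality now gives the first claim, and hence the second claim for $r\le2$.

Let $r\ge3$, $j=\lceil r/2\rceil$ and $0<b<\zeta_r$. Put $g(t):=\mathrm{He}_j(t)/(t+\zeta_r)$, a polynomial of degree $j-1$. For standard normal $t$, orthogonality gives $\mathbb E[(t+\zeta_r)g(t)^2]=0$. Therefore $\mathbb E[(t+b)g(t)^2]<0$.

Now let $t=(L-mD)/(\sigma\sqrt m)$, whose moments converge to the normal ones. Since $2j-1\le r$, for large $m$ we have
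$$\mathbb E_\theta[(t+b)g(t)^2\mid E]\le-\Omega(1).$$
The integrand is nonnegative for $t\ge-b$ and is always $O(m^{r/2})$ in absolute value. Hence $\Pr_\theta(t<-b\mid E)=\Omega(m^{-r/2})$. It follows that (3) is $\Omega(m^{-r/2}e^{-mD+b\sigma\sqrt m})$. As $b<\zeta_r$ was arbitrary, the claim follows. ∎

### A.2 Building Neutral Filters

Fix a signal $s_0$. Given a state $\theta$ and a *scale* $\ell\ge1$, put
$$z:=\big((c[s]-m\psi_\theta(s))/\ell\big)_{s\ne s_0}.$$
Let $f_\theta(c)$ be the vector of all monomials of degree at most $r$ in $z$. Let $e_1$ be the unit vector with $\langle e_1,f_\theta\rangle=1$. At every scale, $|f_\theta|=O(m^r)$.

A function $g:\mathcal C_m\to\mathbb R$ is *balanced with masses $(q_\theta)$* if
$$\mathbb E_\theta[g f_\theta]=q_\theta\,\mathbb E_\theta[f_\theta]\quad\text{for all }\theta .$$
This property does not depend on the scales.

Suppose that a filter depends only on the class, and that the probability of each output $y$ is balanced with masses $Q_\theta(y)$. Then the filter induces $Q$. It is also $r$-neutral, because the probability of any value of $s_I$ given the class $c$ is a polynomial of degree $|I|$ in $c$.

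**Lemma A.1 (Repair).** For each $\theta$, fix a scale, a number $q_\theta>0$ and a function $h_\theta\ge0$. Assume that $\mathbb E_\theta[h_\theta f_\theta f_\theta^\top]\succeq\beta I$ with $\beta>0$, and that $|f_\theta|\le B$ on the support of $h_\theta$. Let $g_0\ge0$. Suppose that, for each $\theta$, the three errors
$$\underbrace{\big|\mathbb E_\theta[(1-h_\theta)f_\theta]\big|}_{\text{bias}},\qquad\underbrace{\frac{\mathbb E_\theta[g_0|f_\theta|]}{q_\theta}}_{\text{load}},\qquad\underbrace{\sum_{\omega\ne\theta}\frac{q_\omega}{q_\theta}\mathbb E_\theta[h_\omega|f_\theta|]}_{\text{leak}}$$
are at most $\beta/(4B)$. Then exactly one tuple of vectors $(v_\theta)$ makes
$$g:=g_0+\sum_\theta h_\theta\langle v_\theta,f_\theta\rangle$$
balanced with masses $(q_\theta)$. Moreover, $g_0\le g\le g_0+2\sum_\theta q_\theta h_\theta$.

*Proof.* Write $v_\theta=q_\theta(e_1+\xi_\theta)$ and $H_\theta=\mathbb E_\theta[h_\theta f_\theta f_\theta^\top]$. Balance is equivalent to
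$$\xi_\theta=H_\theta^{-1}\Big(\mathbb E_\theta[(1-h_\theta)f_\theta]-\frac{\mathbb E_\theta[g_0f_\theta]}{q_\theta}-\sum_{\omega\ne\theta}\frac{q_\omega}{q_\theta}\mathbb E_\theta\big[h_\omega(1+\langle\xi_\omega,f_\omega\rangle)f_\theta\big]\Big)$$
for all $\theta$. In the norm $\max_\theta|\xi_\theta|$, the right side is a $\frac14$-Lipschitz function of $\xi$, and its value at $0$ has norm at most $3/(4B)$. So it has a unique fixed point, of norm at most $1/B$. Hence $1+\langle\xi_\theta,f_\theta\rangle\in[0,2]$ on the support of $h_\theta$. ∎

For $R\ge1$, let $T_\theta:=\{c\in\mathcal C_m:|c-m\psi_\theta|\le R\sqrt m\}$ and $T:=\bigcup_\theta T_\theta$. A *draft* is a map $x_0:\mathcal C_m\setminus T\to\Delta(Y)$. We set $x_0[c,y]=0$ for $c\in T$.

**Lemma A.2 (Completion).** There are constants $R_0,m_0$ for which the following holds. Let $R\ge R_0$ and $m\ge m_0$, and suppose the sets $T_\theta$ are disjoint. Let $x_0$ be a draft, let $Q$ have positive entries, and let $Y'\subsetneq Y$. Assume that:

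1. Each $y\in Y'$ has a function $g_y\ge0$ that is balanced with masses $Q_\theta(y)$ and equals $x_0[\cdot,y]$ outside $T$. Moreover, $w:=\sum_{y\in Y'}g_y\le R^{-r-1}$ on $T$.
2. For $y\notin Y'$ and all $\theta$, we have $\mathbb E_\theta\big[x_0[\cdot,y]\,|f_\theta|\big]\le R^{-r-1}Q_\theta(y)$ at scale $\sqrt m$.
3. For $y\notin Y'$ and all $\omega\ne\theta$, we have $Q_\omega(y)\le e^{mD(\omega,\theta)-2\Lambda R\sqrt m}Q_\theta(y)$.

Then an $r$-neutral filter with $m$ senders induces $Q$.

*Proof.* For each $y\notin Y'$, we apply Lemma A.1 at scale $\sqrt m$, with $h_\theta=(1-w)\mathbb 1_{T_\theta}$, $g_0=x_0[\cdot,y]$ and $q_\theta=Q_\theta(y)$. All hidden constants below are independent of $R$.

We may take $B=O(R^r)$. We have $h_\theta\ge1/2$ on the set $|c-m\psi_\theta|\le\sqrt m$. The vector $z$ converges in law to a nondegenerate Gaussian, so we may take $\beta=\Omega(1)$.

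Each error is $O(R^{-r-1})$:

- For the bias, use the bound on $w$ and Markov's inequality. Every moment of $|c-m\psi_\theta|/\sqrt m$ is bounded uniformly in $m$.
- For the load, use condition 2.
- For the leak, note that $P^m_\theta\le e^{-mD(\omega,\theta)+\Lambda R\sqrt m}P^m_\omega$ on $T_\omega$. By condition 3, the leak is $O(m^{r}e^{-\Lambda R\sqrt m})=O(R^{-r-1})$.

Since $\beta/(4B)=\Omega(R^{-r})$, Lemma A.1 applies when $R_0$ is large. It gives balanced functions $g_y\ge0$, with coefficient vectors $v_{\theta,y}$.

It remains to check that the functions $g_y$ sum to one. By construction,
$$\sum_{y\in Y}g_y-1=\sum_\theta h_\theta\Big\langle\sum_{y\notin Y'}v_{\theta,y}-e_1,\ f_\theta\Big\rangle .$$
The left side is balanced with all masses zero. If the coefficients on the right were not all zero, adding them to $(v_{\theta,y})_\theta$ for one $y\notin Y'$ would contradict uniqueness in Lemma A.1. Hence $\sum_yg_y=1$. ∎

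### A.3 Proof of Theorem 3.4

**Lemma A.3 (Compression).** Let $C$ be a sufficiently large constant. Fix $R\ge1$ and let $m=n+\lceil CR\sqrt n\rceil$. There is a map $\Gamma:\mathcal C_m\setminus T\to\mathcal C_n$ such that, at scale $\sqrt m$ and uniformly in $\theta$ and $c'$,
$$\sum_{c:\,\Gamma(c)=c'}P^m_\theta(c)\,|f_\theta(c)|\le\big(O(e^{-R^2/8})+o(1)\big)P^n_\theta(c')\qquad\text{as }n\to\infty.$$
Neither $C$ nor the constant in $O(\cdot)$ depends on $R$.

*Proof.* Choose $\delta_0>0$ so that the closed balls of radius $2\delta_0$ around the points $\psi_\theta$ are disjoint and lie in the relative interior of the simplex. Let $C_1$ be a Lipschitz constant for all the functions $\mathrm{KL}(\cdot\|\psi_\theta)$ on each of these balls.

Given $c\notin T$, put $\tau=c/m$. If $\tau=\psi_\omega+u$ for some $\omega$ and $|u|\le\delta_0$, set
$$\tau':=\tau-\frac{R}{2\sqrt m}\,\frac{u}{|u|}.$$
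Otherwise set $\tau':=\tau$. Let $\Gamma(c)$ be a class within distance $1$ of $n\tau'$ in every coordinate. Fix $\theta$ and $c'$, and split the sum into two parts.

*Classes with $|\tau-\psi_\theta|>\delta_0$.* Passing from $\tau$ to $\tau'$ raises $n\mathrm{KL}(\cdot\|\psi_\theta)$ by at most $C_1R\sqrt n$. Rounding raises it by $O(\log n)$. By (1),
$$\frac{P^m_\theta(c)}{P^n_\theta(c')}\le\exp\Big(-\frac{(m-n)\delta_0^2}{2}+C_1R\sqrt n+O(\log n)\Big).$$
For large $C$ and $n$, this is at most $e^{-\sqrt n}$. There are polynomially many classes and $|f_\theta|$ is polynomially bounded. So this part contributes $o(1)P^n_\theta(c')$.

*Classes with $|\tau-\psi_\theta|\le\delta_0$.* Put $t:=\sqrt m\,|\tau-\psi_\theta|>R$. Convexity gives $\mathrm{KL}(\tau'\|\psi_\theta)\le(1-\frac R{2t})\mathrm{KL}(\tau\|\psi_\theta)$. By (1),
$$m\mathrm{KL}(\tau\|\psi_\theta)-n\mathrm{KL}(\tau'\|\psi_\theta)\ge Rt/4 .$$
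Here rounding costs only $O(1)$. On the ball, Stirling's formula gives, uniformly,
$$P^j_\theta(c)=\Theta\big(j^{-(|S|-1)/2}e^{-j\mathrm{KL}(c/j\|\psi_\theta)}\big).$$
So each term is at most $O(t^re^{-Rt/4})P^n_\theta(c')=O(e^{-R^2/8})P^n_\theta(c')$.

Finally, there are only $O(1)$ such terms. Indeed, the map $u\mapsto\tau'-\psi_\theta$ is the identity minus half the projection onto the ball of radius $R/\sqrt m$. It therefore shrinks distances by a factor of at most $2$. So the classes in this part that are mapped to $c'$ lie within $O(m/n)=O(1)$ of each other. ∎

*Proof of Theorem 3.4.* Suppose $Q$ is $r$-implementable with $m$ senders. Condition (a) clearly holds at $m$. Applying Lemmas 3.2(ii) and 3.3 to each pair $(y,\theta)$ gives (b) at $m$. Hence $m\ge N(Q)$.

For the converse, let $n=N(Q)$. Conditions (a) and (b) persist when $n$ increases, so we may assume that $n$ exceeds any given constant. By (b), after deleting outputs of probability zero, all entries of $Q$ are positive. The class is a sufficient statistic, so by (a) some map $K:\mathcal C_n\to\Delta(Y)$ induces $Q$.

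Take $m$ and $\Gamma$ from Lemma A.3. Apply Lemma A.2 with $Y'=\emptyset$ and $x_0[c,y]=K[\Gamma(c),y]$. Condition 2 holds for a large constant $R$ and all large $n$. Condition 3 follows from (b), because $(m-n)D(\omega,\theta)\ge2\Lambda R\sqrt m$ when $C$ and $n$ are large. ∎

### A.4 Proof of Proposition 3.5

Let $\Theta=\{\theta,\omega\}$, $D=D(\theta,\omega)$ and $L=L_{\theta\omega}$. Define $Q$ on $\{0,1\}$ by $Q_\theta(1)=1/3$ and $Q_\omega(1)=e^{-nD}/3$. For large $n$, condition (b) holds at $n$ and fails below $n$.

With $n$ signals, the event $\{L\ge nD\}$ has probability tending to $1/2$ in state $\theta$. Its probability in state $\omega$ is at most $e^{-nD}$ times as large. Thin this event until it has probability $1/3$ in state $\theta$. A suitable mixture of the resulting test and an uninformative coin of bias $1/3$ induces $Q$. Thus $N(Q)=n$.

Suppose $Q$ is $1$-implementable with $m$ senders. Take a mechanism for the utility in Lemma 3.2(ii), with $a^*=1$. Work in state $\theta$, condition on output $1$, and let $X=L-nD$.

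By (3), $\mathbb E[e^{-X}]=1$. By Lemma 3.2(ii), $\mathbb E[X]=(m-n)D$. Since $|X|\le X+2e^{-X}$, we get $\mathbb E|X|\le(m-n)D+2$. Applying Markov's inequality and removing the conditioning gives
$$\Pr\nolimits_\theta\big(|L-nD|\le2(m-n)D+4\big)\ge1/6 .$$
By the Berry–Esseen theorem, the left side is $O((m-n+1)/\sqrt m)$. Hence $m-n=\Omega(\sqrt n)$. ∎

## B Proofs Omitted from Section 4

### B.1 Auxiliary Results

From now on $R=\delta\sqrt m$ for a small constant $\delta>0$, so each $T_\theta$ has radius $\delta m$. We always take $\delta$ small enough that these sets are disjoint.

**Lemma B.1 (Deletion).** Let $m=n+k$ with $k\ge8/\delta^2$. There is a map $\Gamma:\mathcal C_m\setminus T\to\mathcal C_n$, with $\Gamma(c)\le c$ coordinatewise, such that for all $\theta$ and $y\in\mathcal C_n$,
$$P^m_\theta(\Gamma^{-1}(y))\le\varepsilon_kP^n_\theta(y),\qquad\varepsilon_k:=2(k+1)^{2|S|}e^{-k\delta^2/8}.$$

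*Proof.* Given $c\notin T$, draw $k$ of its signals without replacement and let $\tilde c$ be their class. Then $\mathbb E|\tilde c/k-c/m|^2\le1/k$. So $|\tilde c/k-c/m|\le\delta/2$ with probability at least $1/2$. Fix such a value $\tilde c$ whose probability $H$ is at least $\frac12(k+1)^{-|S|}$, and set $\Gamma(c):=c-\tilde c$.

For every $\theta$,
$$P^m_\theta(c)\,H=P^n_\theta(c-\tilde c)\,P^k_\theta(\tilde c).$$
Since $|\tilde c/k-\psi_\theta|\ge\delta/2$, (1) gives $P^k_\theta(\tilde c)\le e^{-k\delta^2/8}$. Finally, each $y$ has at most $(k+1)^{|S|}$ preimages. ∎

An *anchor* at $\theta$, of scale $\ell$, is a distribution $\nu$ on $\mathcal C_m$ satisfying
$$\mathbb E_\nu[f_\theta]=\mathbb E_\theta[f_\theta],\qquad \mathbb E_\nu[f_\theta f_\theta^\top]\succeq\beta I,\qquad |f_\theta|\le B\ \text{ on the support of }\nu,$$
where $B,\beta>0$ do not depend on $m$.

Taking $h_\theta=\nu/P^m_\theta$ in Lemma A.1 makes the bias zero. If $\nu$ is supported within distance $\epsilon m$ of $m\psi_\theta$, then (1) gives
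$$h_\theta\le(m+1)^{|S|}e^{\epsilon^2m/\psi_{\min}}.\tag{4}$$

**Lemma B.2 (Anchors).** (i) Let $r=1$, and let $\ell$ be a positive integer with $2|S|\ell\le m\psi_{\min}$. There is an anchor of scale $\ell$ supported within distance $2|S|\ell$ of $m\psi_\theta$. Its constants $B,\beta$ depend only on $|S|$.

(ii) Fix any $r$, any $\omega\ne\theta$ and any $b>\zeta_r$. For large $m$, there is an anchor of scale $\sqrt m$ on whose support $L_{\theta\omega}\ge mD(\theta,\omega)-b\,\sigma(\theta,\omega)\sqrt m$.

*Proof.* (i) Independently for each $s\ne s_0$, choose a uniform sign and round $m\psi_\theta(s)\pm\ell$ without bias to a neighboring integer. This determines a class. The coordinates of $z$ are independent, centered and bounded by $2$, and each has variance at least $1$.

(ii) At scale $\sqrt m$, the moments of $z$ converge to those of a nondegenerate centered Gaussian $Z$. Write $f(z)$ for the vector of monomials. The quantity $(L_{\theta\omega}-mD)/(\sigma\sqrt m)$ is a fixed linear form $t(z)$, and $t(Z)$ is standard normal. Let $U:=\{z:t(z)>-b\}$.

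We claim that $\mathbb E f(Z)$ lies in the interior of the convex cone generated by $f(U)$. Suppose not. Then separation gives a nonzero polynomial $F$ of degree at most $r$, with $F\ge0$ on $U$ and $\mathbb EF(Z)\le0$. The polynomial $g(t):=\mathbb E[F(Z)\mid t(Z)=t]$ has degree at most $r$ and is nonnegative on $[-b,\infty)$. It is nonzero, since $F$ does not vanish identically on $U$.

We use two classical facts (Szegő, 1975).

- A polynomial $g$ that is nonnegative on $[-b,\infty)$ equals $g_1+(t+b)g_2$, where $g_1,g_2$ are sums of squares and both summands have degree at most $\deg g$.
- Gauss quadrature on the roots of $\mathrm{He}_j$ has positive weights, and it computes standard normal expectations exactly up to degree $2j-1$.

Take $j=\lceil r/2\rceil$. If $(t+b)g_2$ is nonzero, its degree is odd and at most $r$, hence at most $2j-1$. All quadrature nodes are at least $-\zeta_r$. Therefore
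$$\mathbb EF(Z)=\mathbb Eg\ge\mathbb Eg_1+(b-\zeta_r)\,\mathbb Eg_2>0.$$
This contradiction proves the claim.

Choose finitely many points of $U$ whose images under $f$ span the whole space. After subtracting a small multiple of the sum of these images, $\mathbb Ef(Z)$ is still in the cone. Hence $\mathbb Ef(Z)=\sum_i\nu_if(z_i)$, with finitely many $z_i\in U$, all $\nu_i>0$, and the vectors $f(z_i)$ spanning.

For large $m$, move each $z_i$ by $O(m^{-1/2})$ so that it corresponds to a class. By the spanning property, changing the weights by $o(1)$ makes the sum equal $\mathbb E_\theta[f_\theta]$ exactly. The points stay in $U$ and the weights stay positive. The weights sum to one because $f$ contains the constant monomial. The matrices $\mathbb E_\nu[f_\theta f_\theta^\top]$ converge to a positive definite limit. ∎

### B.2 Proof of Theorem 4.1

**Lower bounds.** Let $(\theta,\omega)$ be critical and let $t\ge0$. Consider the game with uniform prior, actions $\{0,1\}$, and
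$$u_R(1,\theta)=e^{-t},\qquad u_R(0,\omega)=1,\qquad u_S(1,\theta)=1.$$
All other payoffs are zero. Relative to always playing $0$, the receiver's gain is proportional to
$$e^{-t}\Pr\nolimits_\theta(a=1)-\Pr\nolimits_\omega(a=1).\tag{5}$$
With $n$ honest senders she can make (5) positive whenever $t<nD_\infty(\theta,\omega)=\rho nD(\theta,\omega)$. She plays $1$ only when all signals maximize $\lambda_{\theta\omega}$.

With $m$ strategic senders, (5) is nonpositive whenever $t$ is at least one of the bounds in Lemma 3.3. That lemma applies by Lemma 3.2(ii). So for $m=M_r(n)$, both bounds must be at least $\rho nD(\theta,\omega)$. This gives
$$M_r(n)\ge\rho n,\qquad M_r(n)\ge\rho n+(\zeta_rV-o(1))\sqrt{\rho n}.$$

**Upper bounds.** By Lemma 3.2(i), it suffices to induce $Q=(P^n_\theta)_\theta$ on $Y=\mathcal C_n$ with a neutral filter. Since $N(Q)=\lceil\rho n\rceil$, Theorem 3.4 gives $M_r(n)\le\rho n+O(\sqrt n)$. For the sharper bounds, we treat separately the outputs for which condition (b) is nearly tight.

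Choose $\eta>0$ such that:

- $\langle\psi_\alpha,\lambda_{\omega\theta}\rangle\le D_\infty(\omega,\theta)-2\eta$ for all $\alpha$ and all $\omega\neq\theta$;
- $D_\infty(\omega,\theta)\le\rho D(\omega,\theta)-\eta$ for all noncritical pairs.

Call $y$ *extreme for $(\omega,\theta)$* if $L_{\omega\theta}(y)>n(\rho D(\omega,\theta)-\eta)$. In that case the pair is critical and $L_{\omega\theta}(y)>0$. So if $\psi$ is regular, each $y$ is extreme for at most one ordered pair.

Let $Y'$ be the set of outputs that are extreme for some pair. By Hoeffding's inequality, there is $\kappa_0>0$ with $Q_\alpha(Y')\le e^{-\kappa_0n}$ for all $\alpha$ and all large $n$.

Let $\rho n\le m\le2\rho n$. Choose $\delta$ with $4\rho\Lambda\delta\le\eta$ and $2\rho\delta^2/\psi_{\min}\le\kappa_0/2$. If $y$ is not extreme for $(\omega,\theta)$, then
$$Q_\omega(y)\le e^{mD(\omega,\theta)-2\Lambda\delta m}Q_\theta(y).\tag{6}$$
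Use the draft $x_0[c,y]=\mathbb 1[\Gamma(c)=y]$ from Lemma B.1. Since $k=m-n\ge(\rho-1)n$, the factor $\varepsilon_k$ is exponentially small. Hence conditions 2 and 3 of Lemma A.2 hold for large $n$.

For condition 1, fix $y\in Y'$. Apply Lemma A.1 with $g_0=x_0[\cdot,y]$, $q_\theta=Q_\theta(y)$ and $h_\theta=\nu_\theta/P^m_\theta$, where $\nu_\theta$ is an anchor supported in $T_\theta$.

The bias is zero and the load is $O(m^r\varepsilon_k)$. By (6), a pair for which $y$ is not extreme contributes $O(m^re^{-\Lambda\delta m})$ to the leak. A pair $(\omega,\theta)$ for which $y$ is extreme contributes at most
$$e^{\rho nD}\;\mathbb E_{\nu_\omega}\big[e^{-L_{\omega\theta}}|f_\theta|\big],\qquad D=D(\omega,\theta).\tag{7}$$
We make (7) smaller than any prescribed constant in each of three cases.

*Case 1: $r=1$.* Use anchors of scale $1$ at all states. Then (7) is $O(me^{-(m-\rho n)D})$. So $m=\rho n+O(\log n)$ suffices.

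*Case 2: $r=1$ and $\psi$ regular.* Use scale $1$ at $\omega$. At the other states use scale $\lfloor\delta'm\rfloor$, where $\delta'=\min\{\delta,\psi_{\min}\}/(2|S|)$. Now $|f_\theta|=O(1)$ everywhere, and (7) is $O(e^{-(m-\rho n)D})$. So $m=\rho n+O(1)$ suffices.

*Case 3: any $r$ and $\psi$ regular.* Fix $b'>b>\zeta_r$. At $\omega$, use the anchor of Lemma B.2(ii) for the pair $(\omega,\theta)$. At the other states, use any anchors from Lemma B.2(ii). Then (7) is
$$O\big(m^re^{-(m-\rho n)D+b\,\sigma(\omega,\theta)\sqrt m}\big).$$
This tends to zero for $m=\lceil\rho n+b'V\sqrt{\rho n}\rceil$, and $b'>\zeta_r$ is arbitrary.

In each case Lemma A.1 gives a function $g_y$ that agrees with the draft outside $T$. By (4), on $T$,
$$\sum_{y\in Y'}g_y\le2|\Theta|(m+1)^{|S|}e^{\kappa_0n/2}e^{-\kappa_0n}.$$
This is below $R^{-r-1}$ for large $n$, so Lemma A.2 yields the filter. ∎

### B.3 Proof of Proposition 4.2

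Write $D=D(\theta,\omega)$. Fix a $1$-IC mechanism. For $\alpha\in\{\theta,\omega\}$, let
$$q_\alpha=\Pr\nolimits_\alpha(a=1),\qquad \mu_\alpha=u_S(1,\alpha)-u_S(0,\alpha),\qquad \epsilon_\alpha(i,s)=\Pr\nolimits_\alpha(a=1\mid s_i=s)-q_\alpha .$$
Note that $|\epsilon_\omega(i,s)|\le q_\omega/\psi_{\min}$. The constant deviation to $s$ gives
$$\mu_\theta\epsilon_\theta(i,s)\le-\mu_\omega\epsilon_\omega(i,s)\le q_\omega/\psi_{\min}.$$
The left side has mean zero under $\psi_\theta$. Hence $|\epsilon_\theta(i,s)|\le q_\omega/(|\mu_\theta|\psi_{\min}^2)$.

Suppose that $q_\theta>e^{mD+1}q_\omega$. Then
$$\Pr\nolimits_\theta(s_i=s\mid a=1)=\psi_\theta(s)\big(1+\epsilon_\theta(i,s)/q_\theta\big)=\psi_\theta(s)\big(1+O(e^{-mD}/|\mu_\theta|)\big).$$
So $\mathbb E_\theta[L_{\theta\omega}\mid a=1]\le mD+1$ for large $m$. By (3) and Jensen's inequality, $q_\theta\le e^{mD+1}q_\omega$, a contradiction.

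Now take the receiver utility from Appendix B.2 with $t=mD+1$. We have shown that (5) is nonpositive for every $1$-IC mechanism. Since $t<\rho nD$, it can be made positive with $n$ honest senders. ∎

## C Proofs Omitted from Section 5

### C.1 Proof of Theorem 5.1

Here $r=1$. Choose $\eta>0$ with $\mathrm{Ch}(\omega,\theta)+4\eta\le D(\omega,\theta)$ for all $\omega\ne\theta$, and set $\kappa:=\eta$.

Give each arc $(\omega,\theta)$ of the complete directed graph on $\Theta$ the length $D(\omega,\theta)-\eta$. Let $d(\omega,\theta)$ be the shortest-path distance from $\omega$ to $\theta$. Thus $d(\theta,\theta)=0$, and $d(\omega,\theta)\ge3\eta$ for $\omega\ne\theta$.

Choose $\delta$ with $4\Lambda\delta\le\eta$. Then choose $\delta'>0$ with
$$2|S|\delta'\le\min\{\delta,\psi_{\min}\},\qquad (2|S|\delta')^2/\psi_{\min}\le\delta^2/20 .$$
Let $m=n+k$, where $k$ is a constant fixed below. We first treat large $n$.

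**The target experiment.** Let $\Gamma$ be the map from Lemma B.1, and let $Y'\subseteq\mathcal C_n$ be its image. Each $y\in Y'$ arises by deleting $k$ signals from a class outside $T$. So for large $n$, $|y/n-\psi_\alpha|\ge\delta/2$ for all $\alpha$. By (1),
$$P^n_\alpha(Y')\le(n+1)^{|S|}e^{-n\delta^2/8}.\tag{8}$$
On the disjoint union $Y=Y'\sqcup\Theta$, define
$$Q_\theta(y):=\tfrac12\max_{\omega}P^n_\omega(y)e^{-md(\omega,\theta)}\quad(y\in Y'),\qquad Q_\theta(\omega):=e^{-md(\omega,\theta)}\quad(\omega\ne\theta).$$
Let $Q_\theta(\theta)$ be the remaining mass, which is at least $1/2$ for large $n$. The triangle inequality for $d$ gives, for all $y\in Y$ and $\omega\ne\theta$,
$$Q_\omega(y)\le2e^{m(D(\omega,\theta)-\eta)}Q_\theta(y)\le e^{mD(\omega,\theta)-2\Lambda\delta m}Q_\theta(y).\tag{9}$$

**Implementation.** Use the draft $x_0[c,y]=\mathbb 1[\Gamma(c)=y]$. For $y\in Y'$, apply Lemma A.1 with anchors of scale $\lfloor\delta'm\rfloor$ at all states. Then $|f_\theta|$ is bounded everywhere by a constant independent of $k$.

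The bias is zero, and by (9) the leak is $O(e^{-\Lambda\delta m})$. The load is $O(\varepsilon_k)$, because $Q_\theta(y)\ge P^n_\theta(y)/2$. We fix $k$ so large that the load is below $\beta/(4B)$.

By (4) and (8), the resulting functions have total at most $\mathrm{poly}(n)\,e^{m\delta^2/20-n\delta^2/8}$ on $T$. This gives condition 1 of Lemma A.2. Condition 2 holds because the draft never outputs a state, and condition 3 is (9). So a $1$-neutral filter induces $Q$.

**The receiver's utility.** Fix a game with margin $\gamma\ge e^{-\eta n}$. Let $a_\theta$ be the best action in state $\theta$, and put
$$\mathrm{reg}(a,\theta):=p(\theta)\big(u_R(a_\theta,\theta)-u_R(a,\theta)\big).$$
This lies in $[\gamma,1]$ for $a\ne a_\theta$. Let $\pi:\mathcal C_n\to\mathcal A$ be an optimal rule for $n$ honest senders. Its loss relative to full information is
$$W:=\sum_{\theta}\sum_{y\in\mathcal C_n}P^n_\theta(y)\,\mathrm{reg}(\pi(y),\theta).$$
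We claim that
$$e^{-md(\omega,\theta)}\le e^{-\eta n}W\quad\text{whenever }a_\omega\ne a_\theta.\tag{10}$$
Indeed, a shortest path from $\omega$ to $\theta$ contains an arc $(\alpha,\alpha')$ with $a_\alpha\ne a_{\alpha'}$. Hence $d(\omega,\theta)\ge\mathrm{Ch}(\alpha,\alpha')+3\eta$. Every action is suboptimal in $\alpha$ or in $\alpha'$, so (2) gives, for large $n$,
$$W\ge\gamma\sum_y\min\{P^n_\alpha(y),P^n_{\alpha'}(y)\}\ge e^{-n(\mathrm{Ch}(\alpha,\alpha')+2\eta)}.$$
This proves (10).

Let the receiver play $\pi(y)$ on an output $y\in Y'$, and $a_\omega$ on an output $\omega\in\Theta$. Bounding the maximum in $Q_\theta(y)$ by a sum, her loss is at most
$$\frac W2+\sum_{\theta}\sum_{\omega\ne\theta}e^{-md(\omega,\theta)}\Big(\mathrm{reg}(a_\omega,\theta)+\sum_{y\in\mathcal C_n}P^n_\omega(y)\,\mathrm{reg}(\pi(y),\theta)\Big).$$
We have $P^n_\omega(\pi\ne a_\omega)\le W/\gamma$. So the term in parentheses is at most $2\cdot\mathbb 1[a_\omega\ne a_\theta]+W/\gamma$. By (10) and $d(\omega,\theta)\ge3\eta$, the loss is at most
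$$W\Big(\tfrac12+|\Theta|^2\big(2e^{-\eta n}+e^{-2\eta n}\big)\Big).$$
This is at most $W$ for all $n\ge n_0$, where $n_0$ depends only on $\psi$.

For $n<n_0$, use the filter from Theorem 3.4 that induces $(P^{n_0}_\theta)_\theta$, and enlarge $k$ accordingly. Ignoring surplus senders preserves neutrality. ∎

### C.2 Proof of Proposition 5.2

Let $\Theta=\{1,2,3\}$ with the uniform prior. Signals are binary, and equal $1$ with probability $0.1$, $0.2$ and $0.9$ in the three states. Let $\mathcal A=\{0,1\}$ and
$$u_R(0,1)=u_R(1,3)=u_S(1,2)=1,$$
with all other payoffs zero.

The receiver's loss relative to full information is $\frac13\big(\Pr_1(a=1)+\Pr_3(a=0)\big)$. By (2), with $n$ honest senders the optimal loss is $e^{-n(\mathrm{Ch}(1,3)+o(1))}$, where $\mathrm{Ch}(1,3)=\log(5/3)>0.510$.

Consider a $1$-IC mechanism with $m$ senders. Lemmas 3.2(ii) and 3.3 give $\Pr_1(a=1)\ge e^{-mD(2,1)}\Pr_2(a=1)$. Its loss is therefore at least
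$$\tfrac13e^{-mD(2,1)}\big(\Pr\nolimits_2(a=1)+\Pr\nolimits_3(a=0)\big)\ge\tfrac13e^{-mD(2,1)}\sum_c\min\{P^m_2(c),P^m_3(c)\}.$$
The right side is nonincreasing in $m$.

Direct calculation gives $D(2,1)<0.045$. Taking $\tau(1)=0.58$ in the definition of $\mathrm{Ch}$ gives $\mathrm{Ch}(2,3)<0.348$. Since $1.29\times0.393<0.507$, (2) shows that the loss is at least $e^{-0.507n}$ for all large $n$ and all $m\le1.29n$. This exceeds the loss with $n$ honest senders. ∎
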